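# Complete Policy Classes and the Smallest Safe Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy gradient methods prevent performance drops with high probability by taking short steps and collecting ever larger batches. We ask whether the good updates can outweigh the rare bad ones, so that performance improves *in expectation* in every environment. We answer this for the two standard families of smoothing policies on finite state spaces. For fixed-variance Gaussian policies, every such update leaves the policy unchanged. For Softmax policies, an update that never loses on average, and gains whenever the gradient is nonzero, exists if and only if the class approximates every deterministic policy. A fixed batch size is then enough. The step size plays the opposite of its usual role: there is a *smallest* safe step length, which no amount of data can reduce. With one state, we characterize this length and show that it vanishes exactly when the features lie on a convex quadric. For $d^\kappa$ actions with Gaussian features in $\mathbb R^d$, it is zero when $1<\kappa<2$ and $(\kappa-\frac32+o(1))\log d/\sqrt d$ when $\kappa>2$.

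**Keywords:** Policy Gradient, Safe Learning, Monotonic Improvement, Function Approximation

## 1 Introduction

When a reinforcement learning agent is trained on a real system, every intermediate policy is deployed. A common safety requirement is therefore Monotonic Improvement (MI): no update should lower the performance $J$ (Kakade and Langford, 2002).

Papini, Pirotta and Restelli (2022) enforce MI for *smoothing policies*, whose main examples are Gaussian and Softmax policies with given features. Their Safe Policy Gradient (SPG) algorithm combines a small step size with a batch size that grows as the gradient shrinks. Each update improves $J$ with probability $1-\delta$.

This guarantee does not compare what is lost on failure with what is gained on success. An operator who runs many copies of the learner would want
$$\mathbb E[J(\theta')\mid\theta]\ge J(\theta)\qquad\text{in every environment,}\tag{1}$$
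where $\theta$ and $\theta'$ are the parameters before and after an update. For bandits with unrestricted action probabilities, (1) is the classical property of *absolute expediency* (Lakshmivarahan and Thathachar, 1973). Our concern is the role of the parametrization. Which smoothing policies admit such updates, and with what step size and batch size?

We first show that the features decide the matter (Theorem 6). Either a fixed batch suffices to satisfy (1) and gain whenever the gradient is nonzero, or no adaptive amount of data does. We then show that the steps may have to be *long* (Theorems 8 and 9). For random features we find the required length, including its leading constant (Theorem 10). With many actions, it exceeds the length of every step that the improvement bound behind SPG can certify.

Section 2 gives the setting. Section 3 identifies the classes that admit safe updates, and Section 4 studies their step length. Section 5 discusses earlier work, and Section 6 lists limitations and open cases.

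## 2 Preliminaries

In this section, we define environments, policies and updates, and recall a result on spanning forests.

### 2.1 Markov Decision Processes

Fix states $\mathcal S=\{s_1,\dots,s_n\}$ and actions $\mathcal A$. A Markov Decision Process (MDP) consists of an initial distribution $\mu$ on $\mathcal S$ and a kernel $p(\cdot|s,a)$ on $\mathcal S\cup\{\top,\bot\}$. An episode is *won* on reaching $\top$ and *lost* on reaching $\bot$. We require that, under fully supported policies, every state is reachable and episodes end almost surely. The performance $J$ is the probability of winning.

An MDP is *$\gamma$-discounted* if each step ends the episode with probability at least $1-\gamma$. The usual discounted problem with rewards in $[-R,R]$ takes this form: stop with probability $1-\gamma$ at each step, and declare a win with probability $(R+r(s,a))/(2R)$. This changes the objective by an increasing affine map.

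Given $\gamma\in(0,1)$ and $u:\mathcal S\times\mathcal A\to(0,1)$, the *restart MDP* $\mathcal M_u$ starts from a uniform state. At each step it moves to a uniform state with probability $\gamma$. Otherwise the episode ends, and is won with probability $u(s,a)$. Every episode is possible in $\mathcal M_u$, and
$$J(\pi)=\frac1n\sum_s\mathbb E_{a\sim\pi(\cdot|s)}[u(s,a)].\tag{2}$$

### 2.2 Parametric policies

We study the two classes of Papini et al. (2022, Appendix B), with $\theta\in\mathbb R^d$.

- **Gaussian:** $\mathcal A=\mathbb R$ and $\pi_\theta(\cdot|s)=\mathcal N(\theta\cdot\phi(s),\sigma^2)$, with $\sigma$ fixed.
- **Softmax:** $|\mathcal A|=m\ge2$ and $\pi_\theta(a|s)\propto e^{\theta\cdot\phi(s,a)}$. The temperature is absorbed into the features, and different actions at a state have different features.

For a Softmax class and a deterministic policy $f:\mathcal S\to\mathcal A$, let $\Phi(f)=\sum_s\phi(s,f(s))$. We write $X_\Phi$ for the set of all $\Phi(f)$, and $X_s=\{\phi(s,a):a\in\mathcal A\}$.

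**Definition 1.** A Softmax class is *complete* if every deterministic policy is a limit of its members. Equivalently, each $f$ has a parameter $\theta_f$ with $\theta_f\cdot\phi(s,f(s))>\theta_f\cdot\phi(s,a)$ for all $s$ and all $a\ne f(s)$.

### 2.3 Safe updates

An *update at $\theta$* knows the policy class but not the MDP. It collects episodes with $\pi_\theta$, decides when to stop, and outputs $\theta'=\theta+y$. It may randomize, and we set $y=0$ if it never stops. It has *batch size $N$* if it uses at most $N$ episodes, and *radius $\rho$* if $\|y\|\le\rho$ always.

**Definition 2.** An update is *safe* if its gain $\mathbb E[J(\theta')]-J(\theta)$ is nonnegative in every MDP. It is *strictly safe* if, in addition, the gain is positive whenever $\nabla J(\theta)\ne0$.

The following observation makes our negative results independent of the batch size.

**Lemma 1.** *Suppose the law of an episode in $\mathcal M'$ is absolutely continuous with respect to its law in $\mathcal M$. If a set of nonzero steps has probability zero in $\mathcal M$, it has probability zero in $\mathcal M'$.*

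*Proof.* The event of stopping after exactly $N$ episodes with a step in the set depends only on those episodes and the internal randomness. Absolute continuity passes to finite products. Sum over $N$. ∎

### 2.4 Spanning forests

For finite $\mathcal A$, view each triple $(s,a,s')$ as an edge from $s$ to $s'$ with probability $\pi_\theta(a|s)p(s'|s,a)$. A *forest* assigns one outgoing edge to every state in $\mathcal S$ without forming a cycle.

**Proposition 2** (Wilson, 1996). *Fix a list of starting states that includes all of $\mathcal S$. From each in turn, run an independent walk until it is at a terminal state or a state that already has an edge. Erase its loops in chronological order and keep the remaining edges. The result is a forest, with probability proportional to the product of its edge probabilities.*

The usual statement has one root and no parallel edges. Our version follows by merging $\top$ and $\bot$, since edge labels are conditionally independent given the sequence of vertices.

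## 3 Safe Policy Classes

In this section, we determine which classes admit strictly safe updates. We give the obstructions first and a matching construction afterwards.

### 3.1 Obstructions

**Proposition 3.** *For a Gaussian class, a safe update almost surely leaves the policy unchanged, in every MDP.*

*Proof.* Take $u(s,a)=\frac14+\frac12\mathbf 1\{|a-\theta\cdot\phi(s)|\le\sigma\}$. By (2), every change of policy strictly lowers $J$ in $\mathcal M_u$, so a safe update makes none there. Lemma 1 extends this to every MDP. ∎

For Softmax classes we use a *chain MDP*. Fix a deterministic policy $f$, a number $\gamma\in(0,1]$, and numbers $k_{sa}\in[0,1)$ for $a\ne f(s)$. The episode starts at $s_1$, and each step is immediately lost with probability $1-\gamma$. Otherwise, action $f(s_i)$ leads to $s_{i+1}$, where $s_{n+1}=\top$. Any other action $a$ at $s$ loses with probability $k_{sa}$ and otherwise stays at $s$.

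Put $\psi_{sa}=\phi(s,a)-\phi(s,f(s))$ and $c_{sa}=1-\gamma+\gamma k_{sa}$. Summing a geometric series at each state gives
$$J(\theta)=\gamma^n\prod_s\Big(1+\sum_{a\ne f(s)}c_{sa}e^{\theta\cdot\psi_{sa}}\Big)^{-1}.\tag{3}$$

**Lemma 4.** *Suppose that some $c_{sa}$ is positive, that $k_{sa}>0$ whenever $c_{sa}>0$, and that $\theta$ is a stationary point of (3). Then no update at $\theta$ is strictly safe, even over chain MDPs with the same $\gamma$.*

*Proof.* Define
$$\lambda_{sa}=\frac{c_{sa}e^{\theta\cdot\psi_{sa}}}{1+\sum_{b}c_{sb}e^{\theta\cdot\psi_{sb}}},\qquad \Lambda_s=\sum_a\lambda_{sa}<1,\qquad \bar\psi_s=\sum_a\lambda_{sa}\psi_{sa}.\tag{4}$$
Then $\sum_s\bar\psi_s=-\nabla\log J(\theta)=0$. By Jensen's inequality,
$$\frac{J(\theta+y)}{J(\theta)}=\prod_s\Big(1-\Lambda_s+\sum_a\lambda_{sa}e^{y\cdot\psi_{sa}}\Big)^{-1}\le\prod_se^{-y\cdot\bar\psi_s}=1.$$
Equality requires $y\cdot\psi_{sa}=0$ whenever $c_{sa}>0$. A safe update takes only such steps, almost surely.

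Choose a pair $(s,a)$ with the longest $\psi_{sa}$ among those with $c_{sa}>0$. Then $\|\bar\psi_s\|<\|\psi_{sa}\|$. Decrease $k_{sa}$ slightly, so that $c_{sa}$ is multiplied by $1-\eta$. This replaces $\bar\psi_s$ by
$$\frac{\bar\psi_s-\eta\lambda_{sa}\psi_{sa}}{1-\eta\lambda_{sa}}\ne\bar\psi_s,$$
so the new MDP has $\nabla J(\theta)\ne0$. It has the same possible episodes as the old one. By Lemma 1, the update still takes only steps that leave (3) unchanged, and its gain is zero. ∎

### 3.2 Balanced measures

**Definition 3.** A positive measure $\nu$ on $\mathbb R^d$ is *balanced* for a finite set $X$ if
$$\int e^{y\cdot x}\,\nu(\mathrm dy)=1\qquad\text{for all }x\in X.$$
It is *nondegenerate* if the functions $y\mapsto e^{y\cdot x}$, $x\in X$, are linearly independent in $L^1(\nu)$.

Each balanced measure defines an update.

> **Algorithm 1** (Balanced update)
>
> **Input:** parameter $\theta$ and a measure $\nu$ balanced for $X_\Phi$.
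>
> 1. Collect episodes $\tau_0,\dots,\tau_n$ with $\pi_\theta$.
> 2. If $\tau_0$ is lost, or some $\tau_i$ with $i\ge1$ misses $s_i$, return $\theta$.
> 3. For $i\ge1$, delete the part of $\tau_i$ before its first visit to $s_i$.
> 4. Use $\tau_0,\dots,\tau_n$ as the walks of Proposition 2. Let $f(s)$ be the action on the edge leaving $s$.
> 5. Draw $y$ from $e^{y\cdot\Phi(f)}\nu(\mathrm dy)$ and return $\theta+y$.

**Lemma 5.** *In every MDP, the gain of Algorithm 1 is $h\operatorname{Var}_{y\sim\bar\nu}[J(\theta+y)]$, for some $h>0$ and some probability measure $\bar\nu$ equivalent to $\nu$. If $\nu$ is nondegenerate, the gain is positive unless $J$ is constant on $\mathbb R^d$.*

*Proof.* Let $h$ be the probability that $\tau_i$ visits $s_i$ for every $i\ge1$. This event is independent of $\tau_0$. Conditionally on it, the strong Markov property makes the truncated episodes independent walks from $s_1,\dots,s_n$. Consider the forest built from them and $\tau_0$, whether or not $\tau_0$ is won.

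For a forest $F$, let $p(F)$ be the product of $p(s'|s,a)$ over its edges, and let $\Phi(F)$ be the sum of their features. Let $g(F)$ be the $\mu$-probability of the states whose path in $F$ ends at $\top$. Define
$$Z(\theta)=\sum_Fp(F)e^{\theta\cdot\Phi(F)},\qquad W(\theta)=\sum_Fg(F)p(F)e^{\theta\cdot\Phi(F)}.$$
Every forest has one edge per state, so the Softmax normalizers cancel in Proposition 2. Thus $F$ has probability $p(F)e^{\theta\cdot\Phi(F)}/Z(\theta)$, whatever the initial state of $\tau_0$. Episode $\tau_0$ is won exactly when the path from its initial state ends at $\top$. Given $F$, this has probability $g(F)$. In particular, $J=W/Z$.

The gain is therefore
$$h\sum_F\frac{g(F)p(F)e^{\theta\cdot\Phi(F)}}{Z(\theta)}\int e^{y\cdot\Phi(F)}\big(J(\theta+y)-J(\theta)\big)\nu(\mathrm dy)
=h\int J(\theta+y)\big(J(\theta+y)-J(\theta)\big)\bar\nu(\mathrm dy),$$
where $\bar\nu(\mathrm dy)=Z(\theta+y)\nu(\mathrm dy)/Z(\theta)$.

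Balance gives $\int Z(\theta+y)\,\mathrm d\nu=Z(\theta)$ and $\int W(\theta+y)\,\mathrm d\nu=W(\theta)$. Hence $\bar\nu$ is a probability measure under which $J(\theta+y)$ has mean $J(\theta)$. The last integral is thus the stated variance.

If the variance is zero, then $W(\theta+y)-J(\theta)Z(\theta+y)$ vanishes $\nu$-almost everywhere. This function is a combination of the $e^{y\cdot x}$ with $x\in X_\Phi$. Under nondegeneracy it vanishes identically, so $J$ is constant. ∎

### 3.3 Characterization

**Theorem 6.** *For a Softmax class, the following are equivalent.*

1. *At some $\theta$ there is a strictly safe update, possibly with an unbounded adaptive batch size.*
2. *At every $\theta$ there is a safe update with batch size $n+1$ whose gain is positive whenever $J$ is not constant.*
3. *The class is complete.*

*Proof.* Clearly 2 implies 1.

*1 implies 3.* Suppose some $f$ has no parameter $\theta_f$. By Gordan's theorem of the alternative, there are $\lambda_{sa}\ge0$, not all zero, with $\sum\lambda_{sa}\psi_{sa}=0$. Given any $\theta$, scale them down until $\Lambda_s=\sum_a\lambda_{sa}<1$ and
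$$k_{sa}:=\frac{\lambda_{sa}e^{-\theta\cdot\psi_{sa}}}{1-\Lambda_s}<1$$
for all $s,a$. In the chain MDP with $\gamma=1$, the weights (4) are exactly these $\lambda_{sa}$. So $\theta$ is stationary, and Lemma 4 applies.

*3 implies 2.* Consider the square matrix
$$B_{f'f}=\exp\big(t\,\theta_f\cdot(\Phi(f')-\Phi(f))\big).$$
It tends to the identity as $t\to\infty$. For large $t$, it is invertible and $w=B^{-1}\mathbf 1$ has positive entries. The measure
$$\nu=\sum_fw_f\,e^{-t\theta_f\cdot\Phi(f)}\,\delta_{t\theta_f}$$
is balanced because $Bw=\mathbf 1$, and nondegenerate because $B$ is invertible. Apply Lemma 5. ∎

Completeness requires $d\ge n$. To see this, fix two actions $a,b$. If $d<n$, there is a nontrivial relation $\sum_s\epsilon_s(\phi(s,a)-\phi(s,b))=0$. The policy that plays $a$ where $\epsilon_s>0$, and $b$ elsewhere, then has no parameter $\theta_f$.

On the other hand, $n+1$ parameters suffice for any number of actions. Take $\mathcal A\subset\mathbb R$ finite and $\phi(s,a)=(a\,e_s,-a^2/2)$, where $e_s$ is a coordinate vector. Then $\theta_f=(f,1)$ satisfies Definition 1. This class contains the discretized Gaussians with one mean per state and a shared, learned variance.

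The hard instance in Theorem 6 is undiscounted. For generic features, fixing the discount factor does not change the answer.

**Corollary 7.** *Fix $\gamma\in(0,1)$ and consider only $\gamma$-discounted MDPs. Suppose that, for each $f$, any $d$ or fewer of the vectors $\psi_{sa}$ are linearly independent. Then strictly safe updates exist at every $\theta$ if and only if the class is complete.*

*Proof.* Sufficiency follows from Theorem 6. If the class is incomplete, the relation $\sum\lambda_{sa}\psi_{sa}=0$ involves more than $d$ vectors, and these span $\mathbb R^d$. Hence every $y\ne0$ has $y\cdot\psi_{sa}>0$ for some pair. With all $k_{sa}=\frac12$, the function (3) then tends to zero at infinity and has a maximizer. Apply Lemma 4 there. ∎

## 4 Smallest Safe Step

The steps built in Theorem 6 are long. In this section, we show that this can be unavoidable and find how long they must be.

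### 4.1 General features

Call a step $y$ *nontrivial* for $X$ if $y\cdot x$ is not constant on $X$. Define
$$\rho(X)=\inf\big\{\rho:\text{some measure balanced for }X\text{ is concentrated on nontrivial steps of length}\le\rho\big\},$$
with $\inf\emptyset=\infty$. This number depends only on the features.

**Theorem 8.** *In every MDP, a safe update of radius less than $\rho(X_s)$ almost surely leaves $\pi_\theta(\cdot|s)$ unchanged, whatever its batch size. Conversely, if $s$ is the only state and $\rho>\rho(X_s)$, there is a safe update of radius $\rho$ and batch size one that changes the policy after every won episode.*

*Proof.* The converse is Lemma 5, since with one state $\tau_0$ alone determines the forest.

Suppose a safe update of radius $\rho$ changes $\pi_\theta(\cdot|s)$ with positive probability in some MDP. By Lemma 1, it also does so in the restart MDP with $u\equiv\frac12$. Let $Q\ne0$ be the law of its step there, restricted to steps that are nontrivial for $X_s$. Put
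$$v(y)=\pi_{\theta+y}(\cdot|s)-\pi_\theta(\cdot|s),$$
and let $E$ be the smallest subspace containing $v(y)$ for $Q$-almost every $y$.

Take $r\in E\setminus\{0\}$. Set $u(s,a)=\frac12+\eta r_a$ for a small $\eta>0$, and $u=\frac12$ at the other states. By (2), a step $y$ changes $J$ by $\eta\,r\cdot v(y)/n$. By the choice of $E$, this change is not $Q$-almost everywhere zero. Safety and Lemma 1 therefore force $Q(r\cdot v>0)>0$.

It follows that the convex function $r\mapsto\int e^{r\cdot v}\,\mathrm dQ$ tends to infinity along every ray of $E$. It thus has a minimizer $r^*$ on $E$, where $\int v\,e^{r^*\cdot v}\,\mathrm dQ=0$. Normalizing $e^{r^*\cdot v}Q$ gives a probability measure $Q'$ with
$$\int\pi_{\theta+y}(a|s)\,Q'(\mathrm dy)=\pi_\theta(a|s)\qquad\text{for all }a.$$
Write $\pi_{\theta+y}(a|s)=\pi_\theta(a|s)e^{y\cdot\phi(s,a)}/z(y)$. Then $Q'/z$ is balanced for $X_s$, so $\rho\ge\rho(X_s)$. ∎

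From now on there is one state, with features $X=\{x_1,\dots,x_m\}$. We assume that $X$ affinely spans $\mathbb R^d$, which only removes redundant parameters. Every nonzero step is then nontrivial.

For $r\in\mathbb R^m$ with $\sum_ar_a=0$, define
$$G_r(y)=\sum_ar_ae^{y\cdot x_a}.$$
We will use two facts.

- **Signs.** Since $J=W/Z$, in every MDP the difference $J(\theta+y)-J(\theta)$ has the sign of some $G_r(y)$. Conversely, every $G_r$ arises in this way at every $\theta$: take $u(a)=\frac12+\eta r_a/\pi_\theta(a)$ with $\eta>0$ small.
- **Certificates.** A balanced measure integrates $G_r$ to zero. Hence, if $G_r(y)<0$ for all $0<\|y\|\le\rho$, then $\rho(X)\ge\rho$.

**Theorem 9.** *The following are equivalent.*

1. *$\rho(X)=0$.*
2. *In no one-state MDP does $J$ have a strict local maximum.*
3. *Some nonzero convex quadratic polynomial vanishes on $X$.*

*Proof.* That 1 implies 2 follows from the two facts above.

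*2 implies 3.* Consider the linear space of matrices $\sum_ar_ax_ax_a^\top$ with $\sum_ar_a=0$ and $\sum_ar_ax_a=0$. It contains no negative definite matrix, since the corresponding $G_r$ would have a strict local maximum at zero. By separation, some nonzero $\Sigma\succeq0$ is orthogonal to this space. This means that $x^\top\Sigma x$ agrees on $X$ with an affine function.

*3 implies 1.* Suppose $\frac12x^\top\Sigma x=b\cdot x+c$ on $X$, with $\Sigma\succeq0$. Since $X$ affinely spans $\mathbb R^d$, we have $\Sigma\ne0$. For a standard Gaussian vector $z$, put $y=t\Sigma^{1/2}z-t^2b$. Then $\mathbb E[e^{y\cdot x}]=e^{t^2c}$ on $X$, so a multiple of the law of $y$ is balanced. Appendix A.1 truncates it to steps of length $O(\sqrt t)$ while keeping it exactly balanced. Let $t\to0$. ∎

For instance, features of equal norm allow arbitrarily short safe steps. In contrast, take the five features
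$$(0,0),\qquad(\pm1,1),\qquad(\pm2,3).$$
They are the vertices of a convex pentagon, so the class is complete. The only conic through them is the hyperbola $6u^2-v^2-5v=0$. Hence $0<\rho(X)<\infty$: this policy can be improved safely, but not with short steps.

### 4.2 Random features

The pentagon's behavior is typical when there are many actions.

**Theorem 10.** *Fix $\kappa>1$, and let $X$ consist of $m=\lfloor d^\kappa\rfloor$ independent standard Gaussian vectors in $\mathbb R^d$. Let $d\to\infty$.*

1. *If $\kappa<2$, then $\rho(X)=0$ with probability tending to one.*
2. *If $\kappa>2$, then*
$$\frac{\sqrt d}{\log d}\,\rho(X)\longrightarrow\kappa-\frac32\qquad\text{in probability.}$$
*Moreover, for each $t>\kappa-\frac32$, with probability tending to one there is a strictly safe update of radius $t\log d/\sqrt d$ and batch size one at every $\theta$.*

*Proof.* There is an absolute constant $c>0$ such that, for $m\le cd^2$, with probability tending to one some $\Sigma\succeq0$ satisfies $x_a^\top\Sigma x_a=1$ for all $a$ (Hsieh et al., 2023; Tulsiani and Wu, 2023; Bandeira et al., 2024). Part 1 then follows from Theorem 9.

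Let $\kappa>2$. Put $K=\log d$ and $\rho=t\log d/\sqrt d$, with $t>0$ fixed, so that $\rho K\to0$. The notation $\widetilde O$ hides powers of $\log d$. The following events hold with probability tending to one (Appendix A.2):

- **(E1)** $\big|\|x_a\|^2-d\big|\le K\sqrt d$ for all $a$.
- **(E2)** $|x_a\cdot x_b|\le K\|x_b\|$ for all $a\ne b$.
- **(E3)** The matrix $\frac1m\sum_a\tilde x_a\tilde x_a^\top$, where $\tilde x_a=(1,x_a)$, has eigenvalues in $[\frac12,2]$.
- **(E4)** For every unit vector $v$, $\sum_{a:\,|v\cdot x_a|>K}(v\cdot x_a)^2\le4d$.

By (E1), $e^{\rho\|x_a\|}=d^{t+o(1)}$ uniformly in $a$.

*Upper bound.* Let $t>\kappa-\frac32$. Suppose that some nonzero $r$ with $\sum_ar_a=0$ has $G_r\le0$ on the ball of radius $\rho$. Since $G_r(0)=0$, we get $\nabla G_r(0)=0$ and $H:=-\nabla^2G_r(0)\succeq0$. By (E1),
$$\operatorname{tr}H=\sum_ar_a(d-\|x_a\|^2)\le K\sqrt d\,\|r\|_1.$$
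Consider the steps $y_b=\rho x_b/\|x_b\|$. By (E1) and (E3),
$$\sum_by_b^\top Hy_b\le\Big\|\sum_by_by_b^\top\Big\|\operatorname{tr}H\le\frac{4m\rho^2}{d}\,K\sqrt d\,\|r\|_1=\widetilde O(md^{-3/2})\|r\|_1.\tag{5}$$

Let $\omega(z)=e^z-1-z-z^2/2$, so that
$$G_r(y_b)=-\tfrac12y_b^\top Hy_b+\sum_ar_a\,\omega(y_b\cdot x_a).$$
By (E2), $|\omega(y_b\cdot x_a)|\le(\rho K)^3$ for $a\ne b$. Thus $G_r(y_b)\le0$ gives
$$r_b\,\omega(\rho\|x_b\|)\le\tfrac12y_b^\top Hy_b+(\rho K)^3\|r\|_1.$$
Sum over the indices with $r_b>0$, whose entries add up to $\|r\|_1/2$. Using (5), we obtain $d^{t+o(1)}\le\widetilde O(md^{-3/2})$, a contradiction.

Therefore no nonzero linear functional on $\mathbb R^m/\mathbb R\mathbf 1$ is nonpositive on all the vectors $(e^{y\cdot x_a})_a$ with $0<\|y\|\le\rho$. These vectors positively span the quotient, and finitely many of them already do. Some combination of those, with all coefficients positive, is a multiple of $\mathbf 1$. After normalization, its coefficients define a balanced measure $\nu$. The same vectors span $\mathbb R^m$, so $\nu$ is nondegenerate. Lemma 5 gives the strictly safe update.

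*Lower bound.* Let $t<\kappa-\frac32$. We build a certificate that rewards actions with short feature vectors.

Put $r^0_a=d-\|x_a\|^2$. Let $\ell_a=\beta\cdot\tilde x_a$ be its least-squares affine fit, and let $r=r^0-\ell$. Then $\sum_ar_a=0$ and $\sum_ar_ax_a=0$. The vectors $r_a^0\tilde x_a$ are independent and centered, with mean squared norm $O(d^2)$. By Chebyshev's inequality and (E3), $\|\beta\|\le Kd/\sqrt m$ with probability tending to one. Consequently,
$$\frac1m\sum_a|\ell_a|=\widetilde O(d^{1-\kappa/2}),\qquad\max_a|r_a|\le2K\sqrt d.\tag{6}$$

Write $y=\alpha v$ with $0<\alpha\le\rho$ and $\|v\|=1$, and define
$$q_\alpha(z)=\frac{e^{\alpha z}-1-\alpha z}{\alpha^2}\in\Big[0,\ \tfrac12z^2e^{\alpha|z|}\Big].$$
Let $\bar q_\alpha(z)$ be the same function with $z$ clipped to $[-K,K]$. Uniformly in $\alpha$ and $z$, we have $\bar q_\alpha(z)=(\frac12+o(1))\min(z^2,K^2)$. With $z_a=v\cdot x_a$,
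$$\frac{G_r(y)}{m\alpha^2}=\underbrace{\frac1m\sum_ar^0_a\bar q_\alpha(z_a)}_{T_1}-\underbrace{\frac1m\sum_a\ell_a\bar q_\alpha(z_a)}_{T_2}+\underbrace{\frac1m\sum_ar_a(q_\alpha-\bar q_\alpha)(z_a)}_{T_3}.$$
By (6), $T_2\to0$. Only indices with $|z_a|>K$ contribute to $T_3$, so (6) and (E4) give $|T_3|\le d^{3/2+t-\kappa+o(1)}\to0$. Both bounds are uniform in $(\alpha,v)$.

For $T_1$, first fix $(\alpha,v)$. The component of $x_a$ orthogonal to $v$ is independent of $z_a$ and has mean squared norm $d-1$. Hence, uniformly in $(\alpha,v)$,
$$\mathbb E[T_1]=\mathbb E\big[(1-z_a^2)\bar q_\alpha(z_a)\big]\longrightarrow\tfrac12\mathbb E[z_a^2-z_a^4]=-1.$$
The summands of $T_1$ are independent, with sub-exponential norm $O(K^2\sqrt d)$. By Bernstein's inequality,
$$\mathbb P\big(|T_1-\mathbb E[T_1]|>\tfrac14\big)\le2\exp\Big(-\frac{c'm}{K^4d}\Big)=\exp(-d^{\kappa-1-o(1)}).$$
A $d^{-2}$-net of the pairs $(\alpha,v)$ has $\exp(O(d\log d))$ points. Since $\kappa>2$, a union bound covers this net. On (E1), $T_1$ is $\widetilde O(d)$-Lipschitz in $(\alpha,v)$. So, with probability tending to one, $T_1\le-\frac12$ everywhere.

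Thus $G_r(y)<0$ for all $0<\|y\|\le\rho$, and $\rho(X)\ge\rho$. ∎

We can now compare the two notions of safety. The improvement bound behind SPG certifies a step $y$ only if $\|y\|\le2\|\nabla J\|/L$, where $L$ is the smoothness constant. For Softmax features of norm at most $M$, Papini et al. (2022) bound the discounted gradient by $2MR/(1-\gamma)^2$. Even with the improved constant $L=6M^2R/(1-\gamma)^2$ that they obtain from Yuan et al. (2022), certified steps have length at most $2/(3M)$.

Here $M\sim\sqrt d$, so for $\kappa>2$ this length is below $\rho(X)$ by a factor of order $\log d$. An update confined to such steps is safe on average only if it never moves.

## 5 Related Works

In this section, we compare our results with earlier guarantees and credit the tools we used.

The guarantees of Papini et al. (2022) hold with high probability and cover both Gaussian and Softmax policies with arbitrary bounded features. Proposition 3 and Theorem 6 show that no counterpart in expectation can be as general.

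Improvement in expectation was studied for learning automata by Lakshmivarahan and Thathachar (1973), and in economics by Börgers et al. (2004). These works consider one state and allow every distribution over actions. In that setting the features are affinely independent, so the class is complete and $\rho(X)=0$. Neither of our obstructions appears. Mei et al. (2022) obtain expected improvement for tabular policies using exact value baselines and, in MDPs, exact action values. Mei et al. (2023a) obtain it for tabular bandits with a step size that depends on the reward gaps. We are not aware of an earlier characterization under function approximation, or of a lower bound on the length of safe steps.

It is known that restricted policy classes can have suboptimal local maxima (Bhandari and Russo, 2019). Mei et al. (2023b) give conditions on features and rewards for global convergence in log-linear bandits. Theorem 9 instead characterizes the features for which no reward creates a strict local maximum.

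Algorithm 1 combines established ideas. Moving only after a success, with a gain equal to a variance, is the reward–inaction principle (Cross, 1973). The forest sampler is due to Wilson (1996). Decompositions of randomized policies into deterministic ones are studied by Feinberg and Rothblum (2012). Mean-preserving random exponential tilts underlie stochastic localization (Eldan, 2013).

The minimization in Theorem 8 follows Rogers's (1994) construction of martingale measures. The example after Theorem 6 reflects the fact that a Minkowski sum of $d-1$ polytopes can have every sum of vertices as a vertex (Fukuda and Weibel, 2007). The probabilistic content of part 1 of Theorem 10 comes entirely from the cited work on ellipsoid fitting.

## 6 Conclusion

We have characterized the Gaussian and Softmax classes that can be improved on average in every environment. Only complete Softmax classes qualify, and for them the batch size need not grow. Safety on average can also impose a lower bound on the step length, which we computed asymptotically for random features.

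Our updates establish what is possible in one step, and we make no claim about their convergence speed. The factor $h$ in Lemma 5 can be very small, and an update that is safe on average can still lose on individual runs.

Three cases remain open. For a fixed discount factor, Corollary 7 assumes generic features. When several states share parameters, Theorem 8 gives only a lower bound on the step length. Finally, Theorem 10 does not cover the critical regime in which $m$ is of order $d^2$.

## Appendix A Omitted Proofs

### A.1 Truncating the Gaussian measure

Let $\xi$ range over the distinct vectors $\Sigma^{1/2}x$ with $x\in X$, and put $e_\xi(z)=e^{t\xi\cdot z}$. We need a positive measure on $\|z\|\le t^{-1/2}$ that integrates every $e_\xi$ as the standard Gaussian measure does.

Restricting the Gaussian measure to this ball lowers each integral by an amount $\epsilon_\xi=O(e^{-1/(4t)})$. Let $\Gamma(t)$ be the Gram matrix of the $e_\xi$ under the Gaussian measure restricted to the unit ball. It is analytic in $t$. It is invertible for $t\ne0$, because distinct exponentials are linearly independent. Hence $\|\Gamma(t)^{-1}\|=O(t^{-j})$ for some $j$, and $w=\Gamma(t)^{-1}\epsilon\to0$ as $t\to0$.

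For small $t$, the function
$$\mathbf 1\{\|z\|\le t^{-1/2}\}+\mathbf 1\{\|z\|\le1\}\sum_\xi w_\xi e_\xi(z)$$
is therefore nonnegative. As a density with respect to the Gaussian measure, it restores all the integrals. Its image under $z\mapsto t\Sigma^{1/2}z-t^2b$, multiplied by $e^{-t^2c}$, is balanced and has radius $O(\sqrt t)$. It has no atom at zero because $\Sigma\ne0$. ∎

### A.2 The events (E1)–(E4)

Events (E1) and (E2) follow from chi-square and Gaussian tail bounds. Each of the polynomially many inequalities fails with probability $e^{-\Omega(K^2)}$. Event (E3) is the covariance bound for independent isotropic sub-Gaussian vectors, which applies since $m/d\to\infty$ (Vershynin, 2018, Theorem 4.6.1).

For (E4), recall that a $k\times d$ standard Gaussian matrix has norm above $\sqrt d+\sqrt k+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=2\sqrt{k\log m}$, and apply a union bound over all $k$ and the at most $m^k$ sets of $k$ rows. With probability tending to one, every set $I$ of rows forms a matrix of norm at most $\sqrt d+3\sqrt{|I|\log m}$.

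Given $v$, let $I=\{a:|v\cdot x_a|>K\}$ and $T=\sum_{a\in I}(v\cdot x_a)^2$. Since $|I|\le T/K^2$,
$$\sqrt T\le\sqrt d+\frac{3\sqrt{\log m}}{K}\sqrt T.$$
The last coefficient is eventually below $\frac12$, so $T\le4d$. ∎
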